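\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}

\title{Attribute-Efficient Learning of Polynomial Threshold Functions with Nasty Noise: Near-Optimal Noise Tolerance and Testability}
\author{Claude}
\date{Autonomous unpublished manuscript}

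\begin{document}
\maketitle

\begin{abstract}
We study the learning of degree-$d$ polynomial threshold functions (PTFs) on $\R^n$ with at most $s$ monomials, when an adversary may replace an $\eta$ fraction of the labeled examples. To reach error $\epsilon$, the best known attribute-efficient algorithm for this problem requires $\eta\le O(\epsilon^d)$. We show that a nearly linear noise rate can be tolerated at every fixed degree. Under the Gaussian distribution, our algorithm tolerates $\eta=\Omega(\epsilon/\log^{4d+1}\frac1\epsilon)$, uses $s^2(\frac{\log n}{\epsilon})^{O(d)}$ examples, and runs in time $(n/\epsilon)^{O(d)}$. With $s^4$ in place of $s^2$ and a larger power of the logarithm, it also works for every unknown marginal with bounded $\chi^2$-divergence from the Gaussian. In that form it is a tester-learner: whenever it accepts, its error bound holds with no assumption on the data distribution. The main tool is an efficient partition of an arbitrary set into pieces on which the $L^1$ and $L^2$ norms of all low-degree polynomials are comparable. This partition is computed without using any examples. The examples enter only through sparsified solutions of $\ell_1$-constrained semidefinite programs and through counts.
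\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial threshold function is a classifier of the form $x\mapsto\sign(p(x))$, where $p$ is a real polynomial of degree at most $d$. Without noise, linear programming learns such functions from $n^{O(d)}$ examples. Two further requirements have received much attention. The first is \emph{attribute efficiency}~\cite{Lit88}: if $p$ is sparse, the number of examples should be polynomial in the sparsity and polylogarithmic in $n$. The second is tolerance to \emph{nasty noise}~\cite{BEK02}, where an adversary inspects the sample and replaces an $\eta$ fraction of it, instances as well as labels. No learner can guarantee error $o(\eta)$ in this model, so the aim is to reach error $\epsilon$ with $\eta$ close to $\epsilon$.

For homogeneous halfspaces the two requirements are compatible. Awasthi, Balcan and Long~\cite{ABL17} tolerate malicious noise of rate $\Omega(\epsilon)$, and Shen and Zhang~\cite{SZ21} do so attribute-efficiently. For $d\ge2$ there is a wide gap, even under the Gaussian distribution. Diakonikolas, Kane and Stewart~\cite{DKS18} obtained error $\eta^{\Omega(1/d)}$, and Diakonikolas, Kane, Kontonis, Liu and Zarifis~\cite{DKKLZ24} improved it to $O_{c,d}(\eta^{1-c})$ for every $c>0$. Both algorithms use $n^{O(d)}$ examples. Zeng and Shen~\cite{ZS23} gave an attribute-efficient algorithm for PTFs that depend on $K$ attributes. It uses $O(K^{4d}\epsilon^{-2d}\log^{5d}n)$ examples, but it needs $\eta\le O(\epsilon^d)$. Two questions remain: 1) is attribute efficiency compatible with nearly linear noise tolerance beyond degree one; and 2) can a learner with so few examples check that its distributional assumption has not misled it?

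We give a positive answer to both. Nearly linear noise tolerance usually comes from localization, that is, from restricting attention to a small region where the classifier is still uncertain. The difficulty for PTFs is that polynomials can have very heavy tails on such a region. We show that any region can be cut into a few pieces on which this does not happen. The pieces are described by dense polynomials, which would normally rule out attribute efficiency. However, they are computed from synthetic Gaussian points alone, so their descriptions cost no examples.

\subsection{Main results}

The degree $d$ is fixed throughout. Precise versions of the following statements are Theorems~\ref{thm:gauss} and~\ref{thm:general}.

\begin{theorem}[Informal]
Under the standard Gaussian distribution, degree-$d$ PTFs with $s$ monomials can be learned to error $\epsilon$ in time $(n/\epsilon)^{O(d)}$ from $s^2(\frac{\log n}{\epsilon})^{O(d)}$ examples, with nasty noise of rate $\Omega(\epsilon/\log^{4d+1}\frac1\epsilon)$.
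\end{theorem}

The noise tolerance is optimal up to the logarithmic factor. A PTF on $K$ attributes has $s\le(K+1)^d$. Compared with~\cite{ZS23}, the tolerance therefore improves from $\epsilon^d$ to $\epsilon/\polylog\frac1\epsilon$, and the dependence of the sample size on $K$ improves from $K^{4d}$ to $K^{2d}$. Our exponents of $1/\epsilon$ and $\log n$ are also linear in $d$; we have not optimized them, and the former is larger than theirs.

\begin{theorem}[Informal]
There is a polynomial-time algorithm that takes $s^4(\frac{\log n}{\epsilon})^{O(d)}$ examples from an arbitrary distribution, with nasty noise of rate $\eta$, and either rejects or returns a classifier with error $(\opt+\eta)\polylog\frac1\epsilon+\epsilon$. Here $\opt$ is the error of the best degree-$d$ PTF with $s$ monomials. The algorithm accepts every marginal whose $\chi^2$-divergence from the Gaussian is at most a prescribed constant.
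\end{theorem}

To our knowledge, no attribute-efficient tester-learner with such a guarantee was known even for $d=1$.

\subsection{Related works}

Outlier removal based on variances was applied to halfspaces in~\cite{BFKV98,DV04,KLS09}, and its soft, localized form is due to~\cite{ABL17}. The semidefinite relaxation of sparse principal component analysis from~\cite{dGJL07} was used for robust sparse estimation in~\cite{BDLS17}, and for localized soft outlier removal in~\cite{SZ21}. Those algorithms also need a number of examples that is quadratic in the sparsity. For robust sparse mean estimation there is statistical-query evidence that this is unavoidable~\cite{DKS17}.

Testable learning was introduced in~\cite{RV23}, and testers that accept a whole family of marginals in~\cite{GKSV23}. PTFs of constant degree can be testably learned to error $\opt+\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$~\cite{STW24}. For general halfspaces, polynomial-time tester-learners achieve error $\tilde O(\sqrt{\opt})+\epsilon$~\cite{DKLZ24} and, recently, $\tilde O(\opt)+\epsilon$ by means of weak partial learners~\cite{DKM26}. Near-optimal robust learning of halfspaces has also been achieved on the hypercube~\cite{Cube26}. The sample bounds in these works are at least polynomial in $n$.

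Our outer loop alternately splits and merges the cells of a partition. This scheme comes from boosting with branching programs~\cite{MM02,KS05}. It is closely related to multicalibration~\cite{HKRR18}, and especially to its use for comparing two distributions~\cite{GRSW22}.

\paragraph{Roadmap.} Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:guarantee} states its guarantees. Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge3$, and let $\gamma$ be the standard Gaussian measure on $\R^n$. Expectations and norms $\|\cdot\|_j$ of functions on $\R^n$ refer to $\gamma$ unless stated otherwise. For a set $A$ with $\gamma(A)>0$, we write $\E_A$ for expectation under $\gamma$ conditioned on $A$. The space of polynomials of degree at most $k$ is $V_k$. For a polynomial $p$, the sum of the absolute values of its monomial coefficients is $|p|_1$; note that $|pq|_1\le|p|_1|q|_1$. For a matrix $H$, $|H|_1$ is the entrywise $\ell_1$-norm.

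The concept class $\calC$ consists of the functions $\sign(p)$ with $p\in V_d\setminus\{0\}$ having at most $s$ monomials, where $\sign(0)=1$ and $s\le(n+1)^d$. For a distribution $P$ on $\R^n\times\{\pm1\}$, let $\err_P(h)=P(h(x)\ne y)$ and $\opt=\inf_{f\in\calC}\err_P(f)$.

\begin{assumption}[Nasty noise]\label{as:noise}
A clean sample $S$ of $N$ examples is drawn independently from $P$. An adversary sees $S$ and replaces at most $\eta N$ examples arbitrarily. The learner receives the resulting multiset $T$ and then tosses its own coins.
\end{assumption}

\begin{assumption}[Gaussian marginal]\label{as:gauss}
Under $P$, we have $x\sim\gamma$ and $y=f^*(x)$ for some $f^*=\sign(p^*)\in\calC$.
\end{assumption}

Only Theorem~\ref{thm:gauss} uses Assumption~\ref{as:gauss}. For Theorem~\ref{thm:general}, we call a distribution on $\R^n$ \emph{$M$-smooth} if it has a density $g$ with respect to $\gamma$ and $\E g^2\le M$. Examples are $N(\theta,I)$ with $\|\theta\|^2\le\ln M$, and $\gamma$ conditioned on any event of probability at least $1/M$.

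We identify $T$ with the uniform distribution on it. For $E\subseteq\R^n$ and $b\in\{\pm1\}$, put $\mu_b(E)=T(x\in E,\ y=b)$ and $\mu=\mu_{+1}+\mu_{-1}$. The following notion is central.

\begin{definition}
A set $A$ with $\gamma(A)>0$ is \emph{$\beta$-regular} for $V_k$ if $\E_Ap^2\le\beta^2(\E_A|p|)^2$ for all $p\in V_k$.
\end{definition}

Multiplicative constants in $O(\cdot)$ and $\Omega(\cdot)$, and in all complexity bounds, may depend on $d$. An exponent $O(d)$ is an absolute constant times $d$. Algorithms use real arithmetic and can generate Gaussian random variables.

\section{Main Algorithm}\label{sec:alg}

We describe the outer loop, fix its parameters, and then present its two subroutines.

\subsection{Overview}

Algorithm~\ref{alg:main} maintains a partition $\calP$ of a box $X$ into \emph{cells}. It compares three measures: the positive examples, the negative examples, and $\gamma$. For $E\subseteq X$, define
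\[
w(E)=\mu(E)+\gamma(E),\qquad v(E)=\frac{(\mu_{+1}(E),\ \mu_{-1}(E),\ \gamma(E))}{w(E)}.
\]
Each round begins by cutting every cell into regular \emph{pieces} and a negligible \emph{leftover}. On each piece, and for each label, we look for a sparse polynomial inequality that distinguishes the examples with that label from the Gaussian. If we find one, we split the piece along it. Sets with similar vectors $v$ are then merged, which keeps the number of cells bounded.

The analysis has two parts. Successful splits increase a bounded potential, so the loop stops. If no split is found on a regular piece, then a $1/\polylog$ fraction of one label class there must be noise. Predicting the majority label on that piece therefore loses only a polylogarithmic factor.

\begin{algorithm}[t]
\caption{Attribute-Efficient Learning of PTFs with Nasty Noise}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample $T$, sparsity $s$, accuracy $\delta$, a mode (Gaussian or general).
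\ENSURE A partial classifier $h:\R^n\to\{+1,-1,\bot\}$.
\STATE \textbf{Pruning:} Let $X=[-\nu,\nu]^n$ and $\calP\gets\{X\}$.
\LOOP
\STATE \textbf{Regularization:} Apply Algorithm~\ref{alg:regular} to every cell of $\calP$.
\STATE For each piece $A$, estimate $\gamma(A)$ within a factor of $2$. Call $A$ \emph{crowded} if the estimate is at most $\delta\mu(A)$.
\STATE \textbf{Testing:} For each piece $A$ that is not crowded and each $b$ with $\mu_b(A)>0$, run $\textsc{Split}(A,b)$. If some call returns a set, call $A$ \emph{active}, and record one such set $A'$ and its label $b(A)$. Otherwise call $A$ \emph{inactive}.
\IF{$\sum_{A\text{ active}}\mu_{b(A)}(A)\le\delta$}
\RETURN $h$, which on each active or inactive piece is the majority label of $T$ in that piece (ties go to $+1$), and is $\bot$ elsewhere.
\ENDIF
\STATE \textbf{Splitting:} Replace each active piece $A$ by $A'$ and $A\setminus A'$. Let $\calP'$ be the resulting partition of $X$, including the leftovers.
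\STATE \textbf{Merging:} For each $E\in\calP'$, estimate $\gamma(E)$ within $\pm\delta^6/|\calP'|$, and compute $\hat v(E)$ from this estimate. Unite the sets whose vectors $\hat v$ have their first two coordinates in the same square of a grid of side $\delta^3$. The unions form the new $\calP$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Hyper-parameter setting}\label{sec:param}

The working degree is $k=d$ in the Gaussian mode and $k=2d$ in the general mode. We assume $\delta\le c_0$; the constants $c_0$ and $C_1$ are specified in Appendix~\ref{app:const}. Set
\begin{gather*}
\nu=\sqrt{2\ln(2n/\delta)},\qquad \delta_0=\delta^7,\qquad L=4(k+2)\ln(1/\delta_0),\qquad \Lambda=C_1\sqrt s\,e^{L/4},\\
r=\lceil10^5L^2\rceil,\qquad m=\lceil32e^{2L}\rceil,\qquad D=\sum_{j\le k}\binom rj,\qquad J=\lceil200DL\rceil,\qquad \beta^2=800DJ.
\end{gather*}
Thus $\beta^2=O(\log^{4k+1}\frac1\delta)$, which depends on neither $n$ nor $s$. The two remaining parameters depend on the mode.
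\begin{center}
\begin{tabular}{lcccc}
\toprule
mode & $k$ & $\tau$ & $B$ & $1/\tau$\\
\midrule
Gaussian & $d$ & $1/(8\beta^2)$ & $4\Lambda^2$ & $O(\log^{4d+1}\frac1\delta)$\\[2pt]
general & $2d$ & $1/(3\beta)^4$ & $10\Lambda^4$ & $O(\log^{16d+2}\frac1\delta)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Dimension-free regularization}

\subsubsection{Why the standard bounds do not suffice}

Our loss in noise tolerance is a power of $\beta$. For an arbitrary set of measure $\delta$, anti-concentration gives only $\beta=\delta^{-O(k)}$, and a polynomial loss does occur on bands. For instance, $\{x:|x_1^2(x_1-1)|\le\delta^2\}$ consists of a slab of width $\Theta(\delta)$ at $x_1=0$ and a slab of width $\Theta(\delta^2)$ at $x_1=1$. The polynomial $x_1$ shows that $\beta=\Omega(\delta^{-1/2})$ on this set.

One can instead delete outliers repeatedly, as in~\cite{BFKV98,DV04}. The usual determinant argument then gives a value of $\beta^2$ that is at least the dimension of $V_k$. Moreover, finding a polynomial whose $L^2$ norm is much larger than its $L^1$ norm is a non-convex problem.

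\subsubsection{Random low-dimensional slices}

We overcome both obstacles with one construction. Let $G$ be an $n\times r$ standard Gaussian matrix, and let $u_1,\dots,u_m$ be uniform in $\{\pm1\}^r$, all independent. A \emph{slice} is the sequence $x_i=Gu_i/\sqrt r$, and we write $\avg(f)=\frac1m\sum_if(x_i)$. Each $x_i$ has law $\gamma$, and $\avg(f)$ estimates $\E f$ with small relative variance even when $f$ is supported on a small set (Lemma~\ref{lem:slice}). On the other hand, let $\chi(u)\in\{\pm1\}^D$ list the multilinear monomials of degree at most $k$ in $u$. Given $G$, every $p\in V_k$ satisfies $p(x_i)=c\cdot\chi(u_i)$ for some $c\in\R^D$ and all $i$. So $V_k$ has only polylogarithmic dimension on a slice.

For a set $A$, let $I=\{i:x_i\in A\}$ and $\Gamma=\sum_{i\in I}\chi(u_i)\chi(u_i)^\top$. The \emph{leverage} of $i\in I$ is $\ell_i=\chi(u_i)^\top\Gamma^+\chi(u_i)$, where $\Gamma^+$ is the pseudoinverse. Taking a trace and applying Cauchy--Schwarz give
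\begin{equation}\label{eq:leverage}
\sum_{i\in I}\ell_i\le D,\qquad p(x_i)^2\le\ell_i\,m\avg(\one_Ap^2)\quad\text{for all }i\in I,\ p\in V_k.
\end{equation}
Given a number $a>0$, call $i\in I$ \emph{high} if $\ell_i>40DJ/(ma)$. We use two quadratic forms on $V_k$:
\[
\Sigma_A(p)=\E[\one_Ap^2],\qquad Q_A(p)=\E_{\text{slice}}\Big[\frac1m\sum_{i\text{ high}}p(x_i)^2\Big].
\]
Both can be estimated by simulation. If $Q_A\preceq\frac23\Sigma_A$, then $A$ is regular. If $Q_A(p)$ is a large fraction of $\Sigma_A(p)$, then $p$ has a heavy tail on $A$, which Algorithm~\ref{alg:regular} deletes. The non-convex search is thereby replaced by a comparison of two matrices.

\begin{algorithm}[t]
\caption{Partition into Regular Pieces}\label{alg:regular}
\begin{algorithmic}[1]
\REQUIRE A membership test for a set $R\subseteq X$. No examples are used.
\LOOP
\STATE Compute $a$ with $|a-\gamma(R)|\le\delta_0/200$. If $a<\delta_0$, output $R$ as the leftover and stop.
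\STATE $A\gets R$.
\STATE Compute quadratic forms $\hat\Sigma,\hat Q$ that differ from $\Sigma_A,Q_A$ by at most $0.01\,\Sigma_A(p)$ at every $p\in V_k$.\label{step:forms}
\IF{there is $p\in V_k$ with $\hat Q(p)>\hat\Sigma(p)/2$}
\STATE Delete $\{x:p(x)^2>4J\hat\Sigma(p)/a\}$ from $A$, and go to Step~\ref{step:forms}.
\ENDIF
\STATE Output $A$ as a piece, and set $R\gets R\setminus A$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Attribute-efficient splitting}\label{sec:split}

Let $\phi(x)$ be the vector of all monomials of degree at most $k$, and let $q_H(x)=\phi(x)^\top H\phi(x)$. Write $\E_{A,b}$ for the average over the examples of $T$ that lie in $A$ and have label $b$. The procedure $\textsc{Split}(A,b)$ approximately solves the concave maximization problem
\begin{equation}\label{eq:sdp}
\val(A,b)=\max_{H\succeq0,\ |H|_1\le B}\ \E_{A,b}\min\{q_H,2\}-\E_Aq_H.
\end{equation}
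It then replaces $q_H$ by a random combination $\tilde q$ of $Z=\lceil(100B\nu^{2k}/\tau)^2\rceil$ signed monomials, and looks for a set $A'=A\cap\{\tilde q>t\}$ that distinguishes the examples from the Gaussian. Details are in Appendix~\ref{app:split}.

\subsection{Comparison to prior works}

Since $\min\{q,2\}=\min_{0\le\omega\le1}(\omega q+2(1-\omega))$, program~\eqref{eq:sdp} is dual to a soft outlier removal problem. The $\ell_1$-constrained semidefinite form of that problem, and its combination with $\ell_\infty$ pruning, are from~\cite{SZ21}, which uses the relaxation of~\cite{dGJL07}. There the weights are the desired output. Here we keep the dual solution and turn it into a split, using Maurey's sparsification argument~\cite{Pis81}.

Partitioning a region so that polynomials behave well on each part is the strategy of~\cite{DKKLZ24}. Their partition comes from an algebraic decomposition of the polynomials that define the region. Ours needs only a membership test, so it can be applied for polynomially many rounds. Its analysis combines the determinant potential of~\cite{BFKV98,DV04} with a hypercontractive sampling bound. The use of hypercontractivity to show that random subspaces sample small sets well appears in~\cite{KR11}.

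\section{Performance Guarantee}\label{sec:guarantee}

In both theorems, the output $\bot$ counts as an error, so it may be replaced by either label.

\begin{theorem}\label{thm:gauss}
Suppose Assumptions~\ref{as:noise} and~\ref{as:gauss} hold, and let $\epsilon,\zeta\in(0,\frac12)$. Run Algorithm~\ref{alg:main} in the Gaussian mode with $\delta=c_0\epsilon^2$. A sample of size $N=s^2(\frac{\log n}{\epsilon})^{O(d)}\log\frac1\zeta$ suffices to ensure that, with probability at least $1-\zeta$,
\[
\err_P(h)\le O\Big(\eta\log^{4d+1}\frac1\epsilon\Big)+\epsilon.
\]
The running time is $(n/\epsilon)^{O(d)}\polylog\frac1\zeta$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $P$ be arbitrary, suppose Assumption~\ref{as:noise} holds, and let $\epsilon,\zeta\in(0,\frac12)$ and $M\ge1$. Run Algorithm~\ref{alg:main} in the general mode with $\delta=c_0\epsilon^2/M$, and accept if $T(h(x)=\bot)\le\eta+\epsilon/4$. A sample of size $N=s^4(\frac{M\log n}{\epsilon})^{O(d)}\log\frac1\zeta$ suffices to ensure both of the following with probability at least $1-\zeta$.
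\begin{enumerate}
\item (Soundness) If the algorithm accepts, then $\err_P(h)\le O\big((\opt+\eta)\log^{16d+2}\frac M\epsilon\big)+\epsilon$.
\item (Completeness) If the marginal of $P$ is $M$-smooth, then the algorithm accepts.
\end{enumerate}
The running time is $(nM/\epsilon)^{O(d)}\polylog\frac1\zeta$.
\end{theorem}

We now state the ingredients. Propositions~\ref{prop:regular}--\ref{prop:cert} hold for every input $T$, on the event that all simulations succeed. This event has probability at least $1-\zeta/2$ (Appendix~\ref{app:const}). ``Efficient'' means in time polynomial in $(n/\delta)^d$, $N$, $\log\frac1\zeta$ and the cost of a membership test.

\subsection{Regular pieces}

\begin{proposition}\label{prop:regular}
Algorithm~\ref{alg:regular} is efficient. It partitions $R$ into at most $L$ pieces and a leftover of Gaussian measure at most $2\delta_0$. Each piece is obtained by fewer than $J$ deletions, has Gaussian measure at least $\delta_0/4$, and is $\beta$-regular for $V_k$.
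\end{proposition}

\subsection{Splitting and merging}

\begin{proposition}\label{prop:split}
$\textsc{Split}(A,b)$ is efficient. If $\val(A,b)>\tau/2$, it returns a set. Any set $A'\subseteq A$ that it returns is specified, given $A$, by $O(Z\log n)$ bits, and satisfies
\begin{equation}\label{eq:adv}
\frac{\mu_b(A')}{\mu_b(A)}-\frac{\gamma(A')}{\gamma(A)}\ge\frac\tau8.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:loop}
Algorithm~\ref{alg:main} stops within $3\delta^{-5}$ rounds, never has more than $4\delta^{-6}$ cells, and returns $h$ with $\gamma(h=\bot)\le11\delta$.
\end{proposition}

\subsection{Inactive pieces certify noise}

In the general mode, the algorithm is an approximation algorithm for empirical risk minimization on arbitrary data, apart from the points where it abstains.

\begin{proposition}\label{prop:cert}
In the general mode, every $f\in\calC$ satisfies $T(h(x)=-y)\le\frac2\tau\,T(f(x)\ne y)+\delta$.
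\end{proposition}

\subsection{Generalization from few examples}

Call the coins of Algorithm~\ref{alg:regular} the \emph{seed}; a separate block of it is reserved for each round and cell. The \emph{outcome} of a run consists of the pieces of the last round, their status (crowded, active or inactive), and $h$.

\begin{proposition}\label{prop:gen}
For a fixed seed, the number of outcomes that can arise, over all inputs and all other coins, is at most $2^W$ with $W=B^2(\frac{\log n}{\delta})^{O(d)}$. Attach to each outcome at most five functions $\psi(x,y)$ with values in $[-3,3]$, by a rule that may depend on $P$ but not on the sample. If $N\ge100(W+\log\frac1\zeta+5)/\delta^2$, then with probability at least $1-\zeta/2$ all these functions satisfy
\begin{equation}\label{eq:gen}
|\E_T\psi-\E_P\psi|\le\delta+\eta\,(\sup\psi-\inf\psi).
\end{equation}
\end{proposition}

\subsection{Proof sketch of the main theorems}

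By Proposition~\ref{prop:loop}, abstentions are rare. By the stopping rule, active pieces contribute at most $\delta$ to the empirical error. Now let $A$ be inactive, let $p$ define the target, and choose a label $b$ with $\E_A[bp]\le0$. Regularity gives a sum of squares $q$, built from $p$, whose truncated mean on correctly labeled examples of class $b$ exceeds $\E_Aq$ by $\tau$. Because $p$ is sparse, $q$ is feasible in~\eqref{eq:sdp}. Since $\val(A,b)\le\tau/2$, noise must account for an $\Omega(\tau)$ fraction of class $b$ in $A$. The pieces are disjoint, so each noisy example is charged once, and the total error is $O(1/\tau)$ times the noise rate. Proposition~\ref{prop:gen} transfers the bound to $P$. The full argument is in Appendix~\ref{app:main}.

\section{Conclusion and Open Questions}\label{sec:conclusion}

Sparse PTFs of any fixed degree can be learned attribute-efficiently, in polynomial time, at a nasty noise rate within a polylogarithmic factor of the best possible. The guarantee can also be made testable.

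Three questions are left open. First, we do not know whether the logarithmic factor can be removed while keeping attribute efficiency, as it can for homogeneous halfspaces with malicious noise~\cite{SZ21}. Second, our hypothesis is a branching program over polynomial inequalities, and it would be useful to output a sparse PTF. Third, the slices rely on the Gaussian reference measure, so our results do not cover general log-concave marginals.

\appendix

\section{Constants and Conventions}\label{app:const}

\paragraph{Constants.} The constant $C_1\ge1$ is $C(d)$ from Lemma~\ref{lem:coef}. The constant $c_0=c_0(d)\le10^{-3}$ is small enough that, for all $\delta\le c_0$ and in both modes, Lemma~\ref{lem:small} holds and
\begin{equation}\label{eq:tau}
\tau^2\ge2304\,\delta.
\end{equation}
This is possible because $1/\tau$ is polylogarithmic in $1/\delta$. In particular $\delta/\tau\le\sqrt\delta$. We also have $3^{k+1}\le e^{L/2}$.

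\paragraph{Simulations.} Gaussian probabilities and expectations are estimated by averaging over fresh synthetic points or slices. Each averaged quantity is bounded by $\nu^{2k}$, and each required additive accuracy is at least $(\delta/n)^{O(d)}$. Conditional expectations are needed only on sets of measure at least $\delta_0/4$. By Hoeffding's inequality, each estimate can be computed efficiently with any prescribed failure probability, at a cost logarithmic in its inverse.

The algorithm aborts if it exceeds the bounds on deletions, pieces or rounds in Propositions~\ref{prop:regular} and~\ref{prop:loop}. The number of estimates and of calls to \textsc{Split} is then at most $(n/\delta)^{O(d)}$, and we make their total failure probability at most $\zeta/2$. The proofs below show that no abort occurs when they all succeed.

In the merging step, if the estimate of $w(E)$ is zero, we let $\hat v(E)$ be any probability vector. Sets with $w(E)=0$ are omitted from sums weighted by $w$.

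\section{Useful Properties of Gaussian Polynomials}

\begin{lemma}\label{lem:facts}
Let $p\in V_k$ with $\|p\|_2=1$.
\begin{enumerate}
\item (\cite{CW01}) For all $t>0$, $\gamma(|p|\le t)\le Ckt^{1/k}$, where $C$ is an absolute constant.
\item (Hypercontractivity; see \cite[Chapters 9 and 11]{OD14}) We have $\|p^2\|_2\le3^k$. If $x,x'$ are $\rho$-correlated standard Gaussian vectors and $f\ge0$, then $\E[f(x)f(x')]\le\|f\|_{1+|\rho|}^2$.
\end{enumerate}
\end{lemma}

For $\rho<0$, the last inequality is the usual two-function inequality applied to $f(x)$ and $f(-x)$.

\begin{lemma}\label{lem:small}
If $\gamma(A)\ge\delta_0/4$ and $p\in V_k$, then $\E[\one_A|p|]\ge e^{-L/4}\|p\|_2$. Consequently $\E_Ap^2\ge\Sigma_A(p)\ge e^{-L/2}\|p\|_2^2$.
\end{lemma}
\begin{proof}
Let $\|p\|_2=1$. By Lemma~\ref{lem:facts}, $|p|>(\delta_0/(8Ck))^k$ outside a set of measure at most $\delta_0/8$. Hence $\E[\one_A|p|]\ge(\delta_0/8)(\delta_0/(8Ck))^k$, which is at least $\delta_0^{k+2}=e^{-L/4}$ when $\delta$ is small. The second claim follows from Jensen's inequality.
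\end{proof}

\begin{lemma}\label{lem:coef}
There is a constant $C(k)\ge1$ such that $|p|_1\le C(k)\sqrt{s'}\,\|p\|_2$ for every $p\in V_k$ with at most $s'$ monomials. In particular, if $p\in V_d\setminus\{0\}$ has at most $s$ monomials and $\gamma(A)\ge\delta_0/4$, then
\begin{equation}\label{eq:Lambda}
|p|_1\le\Lambda\sqrt{\E_Ap^2}.
\end{equation}
\end{lemma}
\begin{proof}
A monomial $x^\alpha$ of degree at most $k$ is a combination of at most $\prod_i(\alpha_i+1)\le2^k$ orthonormal Hermite polynomials. So $p$ has at most $2^ks'$ nonzero Hermite coefficients. By Cauchy--Schwarz, their absolute values sum to at most $\sqrt{2^ks'}\,\|p\|_2$. Each Hermite polynomial involved is a product of at most $k$ univariate ones of degree at most $k$, so its norm $|\cdot|_1$ is bounded in terms of $k$. This proves the first claim. Lemma~\ref{lem:small} then gives~\eqref{eq:Lambda}.
\end{proof}

\section{Random Slices and Regular Pieces}

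\subsection{Slices sample small sets}

\begin{lemma}\label{lem:slice}
If $f\ge0$ and $\|f\|_2\le e^L\|f\|_1<\infty$, then $\avg(f)$ has mean $\E f$ and variance at most $(\E f)^2/16$.
\end{lemma}
\begin{proof}
Each $x_i$ has law $\gamma$, which gives the mean. Given $u_1$ and $u_2$, the points $x_1,x_2$ are $\rho$-correlated with $\rho=u_1\cdot u_2/r$. H\"older's inequality with $\theta=2|\rho|/(1+|\rho|)$ gives
\[
\|f\|_{1+|\rho|}\le\|f\|_1^{1-\theta}\|f\|_2^\theta\le e^{2L|\rho|}\,\E f.
\]
By Lemma~\ref{lem:facts}, $\E[f(x_1)f(x_2)]\le(\E f)^2\,\E e^{4L|\rho|}$. The variable $\rho$ is an average of $r$ independent signs, so $\E\rho^2=1/r$ and $\E e^{8L|\rho|}\le2e^{32L^2/r}$. Using $e^z-1\le ze^z$ and Cauchy--Schwarz,
\[
\E e^{4L|\rho|}-1\le\frac{4L}{\sqrt r}\sqrt{2e^{32L^2/r}}\le\frac1{32}.
\]
The variance is therefore at most $\|f\|_2^2/m+(\E f)^2/32\le(\E f)^2/16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}

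Consider one pass of the outer loop with $a\ge\delta_0$. Then $0.99\le a/\gamma(R)\le1.01$. Let $A_0=R\supseteq A_1\supseteq\cdots$ be the successive values of $A$. Let $p_j$ be the polynomial found for $A_j$, scaled so that $\|p_j\|_2=1$, and let $E_j=A_j\setminus A_{j+1}$.

\medskip\noindent\textbf{Step 1. The first $J$ deletions remove at most half of the measure.}
Suppose $\gamma(A_j)\ge\gamma(R)/2$, which is at least $\delta_0/4$. By Lemmas~\ref{lem:small} and~\ref{lem:coef}, every $p\in V_k$ satisfies
\[
|p|_1^2\le C(k)^2(n+1)^ke^{L/2}\,\Sigma_{A_j}(p).
\]
So the accuracy required in line~\ref{step:forms} of Algorithm~\ref{alg:regular} is achieved by estimating both matrices entrywise, in the monomial basis, within $(\delta/n)^{O(d)}$. Markov's inequality then gives
\[
\gamma(E_j)\le\frac{a\,\Sigma_{A_j}(p_j)}{4J\,\hat\Sigma(p_j)}\le\frac{\gamma(R)}{2J}.
\]
By induction, $\gamma(A_j)\ge\gamma(R)/2$ for every $j\le J$ that is reached.

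\medskip\noindent\textbf{Step 2. Each deletion removes a third of a second moment.}
Let $j<J$ and $\sigma_j=\Sigma_{A_j}(p_j)$. Since $\hat Q(p_j)>\hat\Sigma(p_j)/2$, we have $Q_{A_j}(p_j)\ge0.48\sigma_j$. By~\eqref{eq:leverage}, every slice has at most $ma/(40J)$ high indices. If $i$ is high and $x_i\notin E_j$, then $p_j(x_i)^2\le4.04J\sigma_j/a$. Hence $Q_{A_j}(p_j)\le\E[\one_{E_j}p_j^2]+0.101\sigma_j$, and so
\begin{equation}\label{eq:third}
\E[\one_{E_j}p_j^2]\ge\sigma_j/3.
\end{equation}

\medskip\noindent\textbf{Step 3. There are fewer than $J$ deletions.}
Suppose that $J$ deletions occur. Fix the sets $A_j$ and the polynomials $p_j$, and draw a new slice for the purpose of the analysis. The space $U=\{(p(x_i))_{i\le m}:p\in V_k\}$ has dimension at most $D$. For $0\le j\le J$, the expression
\[
F_j(p)=\avg\big((\one_{A_j}+e^{-L})p^2\big)
\]
defines a positive definite form on $U$. These forms satisfy $F_{j+1}\preceq F_j$ and $F_0\preceq(1+e^L)F_J$. Taking determinants in any fixed basis of $U$, we obtain for every slice
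\begin{equation}\label{eq:det}
\sum_{j<J}\ln\frac{\det F_j}{\det F_{j+1}}\le D(L+1)\le2DL,
\end{equation}
and every term of the sum is nonnegative.

Fix $j<J$ and let $f=\one_{E_j}p_j^2$. By Lemma~\ref{lem:small}, $\sigma_j\ge e^{-L/2}$. Together with~\eqref{eq:third} and $\|f\|_2\le3^k$, this gives $\|f\|_2\le e^L\|f\|_1$. By Lemma~\ref{lem:slice} and Chebyshev's inequality, $\avg(f)\ge\sigma_j/6$ with probability at least $3/4$. Also $\E F_j(p_j)=\sigma_j+e^{-L}\le2\sigma_j$, so $F_j(p_j)\le8\sigma_j$ with probability at least $3/4$. When both events occur,
\[
0<F_{j+1}(p_j)=F_j(p_j)-\avg(f)\le\Big(1-\frac1{48}\Big)F_j(p_j).
\]
All eigenvalues of $F_{j+1}$ relative to $F_j$ are at most $1$, and one of them is then at most $1-\frac1{48}$. So the $j$-th term of~\eqref{eq:det} has expectation at least $1/96$. It follows that $J\le192DL$, which contradicts the choice of $J$.

\medskip\noindent\textbf{Step 4. The final set is regular.}
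When the deletions stop, $\hat Q\preceq\hat\Sigma/2$, and hence $Q_A\preceq\frac23\Sigma_A$. Let $p\in V_k\setminus\{0\}$. If $i\in I$ is not high, then~\eqref{eq:leverage} gives $p(x_i)^2\le(40DJ/a)\avg(\one_Ap^2)$. Therefore
\begin{align*}
\frac{\Sigma_A(p)}3\le\Sigma_A(p)-Q_A(p)
&\le\sqrt{\frac{40DJ}a}\ \E\Big[\sqrt{\avg(\one_Ap^2)}\ \avg(\one_A|p|)\Big]\\
&\le\sqrt{\frac{40DJ}a}\ \sqrt{\Sigma_A(p)}\ \sqrt2\,\E[\one_A|p|].
\end{align*}
The last line uses Cauchy--Schwarz and Lemma~\ref{lem:slice} for $f=\one_A|p|$, whose hypothesis holds by Lemma~\ref{lem:small}. Rearranging,
\[
\E_Ap^2\le720DJ\,\frac{\gamma(A)}a\,(\E_A|p|)^2\le\beta^2(\E_A|p|)^2.
\]

\medskip\noindent\textbf{Putting together.}
Each piece takes at least half of the remaining measure, so there are at most $\log_2(4/\delta_0)\le L$ pieces. The leftover has measure at most $2\delta_0$ by the stopping rule. Computing leverages, and finding $p$ or verifying that none exists, are linear algebra in dimension $(n/\delta)^{O(d)}$. \qed

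\section{Performance Guarantee of Algorithm~\ref{alg:main}}\label{app:main}

\subsection{Analysis of splitting}\label{app:split}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We first specify the procedure. Estimate $\E_A[\phi\phi^\top]$ entrywise within $\tau/(200B)$, and solve the resulting version of~\eqref{eq:sdp} within $\tau/100$. This is a semidefinite program of polynomial size over a bounded set. It yields a feasible $H$ whose true objective is at least $\val(A,b)-0.02\tau$.

Write $q_H=\sum_\alpha c_\alpha x^\alpha$, so that $\sum_\alpha|c_\alpha|\le B$. Let $\tilde q$ be the average of $Z$ independent terms, each equal to $B\sign(c_\alpha)x^\alpha$ with probability $|c_\alpha|/B$, and to $0$ with the remaining probability. Let $g=\lceil200/\tau\rceil$. For $0\le j<g$, estimate the left side of~\eqref{eq:adv} for $A'=A\cap\{\tilde q>2j/g\}$ within $\tau/50$, and return $A'$ if the estimate is at least $\tau/6$. Repeat with fresh $\tilde q$ a logarithmic number of times, and return nothing if no set is found.

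A returned set satisfies~\eqref{eq:adv}, because $\frac16-\frac1{50}\ge\frac18$. It is specified by $j$ and the $Z$ terms, which take $O(Z\log n)$ bits.

Now suppose $\val(A,b)>\tau/2$. For each $x\in X$, the variable $\tilde q(x)$ has mean $q_H(x)$ and standard deviation at most $B\nu^{2k}/\sqrt Z\le\tau/100$. So with probability at least $1/2$,
\[
\E_{A,b}|\tilde q-q_H|+\E_A|\tilde q-q_H|\le0.04\tau.
\]
Let $\bar q$ be $\tilde q$ clipped to $[0,2]$. Clipping is $1$-Lipschitz, and it maps $q_H\ge0$ to $\min\{q_H,2\}\le q_H$. Hence $\E_{A,b}\bar q-\E_A\bar q\ge0.44\tau$. The function $\frac2g\sum_{j<g}\one\{\tilde q>2j/g\}$ lies between $\bar q$ and $\bar q+0.01\tau$. So for some $j$ the left side of~\eqref{eq:adv} is at least $0.43\tau/2\ge\tau/5$, and its estimate is at least $\tau/6$. Repetition makes the failure probability as small as required.
\end{proof}

\subsection{Analysis of per-round progress}

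\begin{proof}[Proof of Proposition~\ref{prop:loop}]
The grid has at most $4\delta^{-6}$ squares, which bounds the number of cells. The output is $\bot$ outside $X$, on crowded pieces, and on the leftovers of the last round. These have Gaussian measure at most $\delta$, $2\delta$ and $4\delta^{-6}\cdot2\delta_0=8\delta$, respectively.

To bound the number of rounds, define $\Pi(\calP)=\sum_{E\in\calP}w(E)\|v(E)\|^2\in[0,2]$, where $\|\cdot\|$ is the Euclidean norm. If $E$ is partitioned into sets $E_i$, then $v(E)$ is the $w$-weighted mean of the vectors $v(E_i)$. This refinement therefore increases $\Pi$ by
\begin{equation}\label{eq:variance}
\sum_iw(E_i)\|v(E_i)-v(E)\|^2=\min_z\sum_iw(E_i)\|v(E_i)-z\|^2\ge0.
\end{equation}
In particular, regularization does not decrease $\Pi$. Consider a round that does not return.

\medskip\noindent\textbf{Step 1. The gain from splitting.}
Let $A$ be active and $b=b(A)$. Since $A$ is not crowded, $\gamma(A)\ge\delta\mu(A)/2$, and so $\gamma(A)/w(A)\ge\delta/3$. For $z=(z_{+1},z_{-1},z_0)$, let
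\[
\varphi(z)=\frac{\gamma(A)z_b-\mu_b(A)z_0}{w(A)}.
\]
This linear functional has norm at most $1$ and vanishes at $v(A)$. By~\eqref{eq:adv},
\[
w(A')\,\varphi(v(A'))\ge\frac\tau8\cdot\frac{\mu_b(A)\gamma(A)}{w(A)}\ge\frac{\tau\delta\mu_b(A)}{24}.
\]
By~\eqref{eq:variance}, splitting $A$ gains at least $w(A')\varphi(v(A'))^2\ge(\tau\delta\mu_b(A)/24)^2/w(A)$. Summed over active pieces, $\sum\mu_{b(A)}(A)>\delta$ and $\sum w(A)\le2$. By Cauchy--Schwarz and~\eqref{eq:tau}, the total gain is at least $\tau^2\delta^4/1152\ge2\delta^5$.

\medskip\noindent\textbf{Step 2. The loss from merging.}
Let $\hat w(E)$ be the estimate of $w(E)$. The identity $w(\hat v-v)=(w-\hat w)\hat v+(\hat w\hat v-wv)$ gives $w(E)\|\hat v(E)-v(E)\|\le2\delta^6/|\calP'|$. Since $\|\hat v-v\|\le\sqrt2$, it follows that $\sum_Ew(E)\|\hat v(E)-v(E)\|^2\le3\delta^6$. Two vectors $\hat v$ in the same group have squared distance at most $6\delta^6$. Apply~\eqref{eq:variance} to each group, with $z$ equal to one of its vectors $\hat v$. The total loss is at most $2\cdot3\delta^6+2\cdot2\cdot6\delta^6=30\delta^6\le\delta^5$.

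\medskip
Thus every round except the last increases $\Pi$ by at least $\delta^5$, and there are at most $3\delta^{-5}$ rounds.
\end{proof}

The cell of a point in one round is computed from its cell in the previous round by evaluating at most $LJ+1$ polynomials of degree at most $2k$. So the cost of a membership test grows only additively from round to round. With Propositions~\ref{prop:regular} and~\ref{prop:split}, this gives the running times in both theorems, and it shows that $h$ can be evaluated in polynomial time.

\subsection{Analysis of inactive pieces}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $f=\sign(p)$, and let $A$ be an inactive piece of the last round. Choose $b$ with $\E_A[bp]\le0$, and put $t=bp/\sqrt{\E_Ap^2}$. Then $\E_At\le0$ and $\E_At^2=1$. Regularity applied to $t^2\in V_{2d}$ gives $\E_At^4\le\beta^2$. Let $\lambda=1/(3\beta)$, so that $\tau=\lambda^4$, and define
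\[
q=(1+\lambda^3t-\lambda^4t^2)^2+(\lambda^3t^2)^2.
\]
We check three properties of $q$.

First, $q$ is feasible in~\eqref{eq:sdp}. By~\eqref{eq:Lambda}, $|t|_1\le\Lambda$. So $q=q_H$ for a sum $H$ of two rank-one positive semidefinite matrices, with $|H|_1\le(1+\Lambda+\Lambda^2)^2+\Lambda^4\le B$.

Second, $q\ge1$ wherever $t\ge0$. Indeed, $q\ge1+2\lambda^3t+\lambda^6t^4-2\lambda^4t^2$, and the inequality of arithmetic and geometric means gives $\lambda^3t+\lambda^3t+\lambda^6t^4\ge3\lambda^4t^2$.

Third,
\[
\E_Aq\le1-2\lambda^4+2\lambda^6+2\lambda^8\beta^2+\lambda^6\beta^2\le1-2\lambda^4+5\lambda^6\beta^2\le1-\tau.
\]

Suppose $\mu_b(A)>0$. Among the examples in $A$ with label $b$, let $\alpha$ be the fraction that $f$ misclassifies. All the others have $t\ge0$. Hence $\val(A,b)\ge(1-\alpha)-(1-\tau)=\tau-\alpha$. Since $A$ is inactive, Proposition~\ref{prop:split} gives $\val(A,b)\le\tau/2$, and so $\alpha\ge\tau/2$. As $h$ predicts the majority label on $A$,
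\[
T(x\in A,\ h(x)=-y)\le\mu_b(A)\le\frac2\tau\,T(x\in A,\ f(x)\ne y).
\]
This also holds when $\mu_b(A)=0$. Sum over the inactive pieces. The active pieces contribute at most $\sum\mu_{b(A)}(A)\le\delta$.
\end{proof}

\subsection{Analysis of sample complexity}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We use an Occam argument~\cite{BEHW87}. Record, for each round, the status of each piece, the description of each split, and the grid square assigned to each set. Record also the final labels. Given the seed, Algorithm~\ref{alg:regular} is a deterministic function of its input set. By induction on the rounds, the seed and the record therefore determine the outcome. The polynomials found by Algorithm~\ref{alg:regular} need not be recorded.

There are at most $3\delta^{-5}$ rounds, each with $O(\delta^{-6}L)$ sets. So the record has length $O(\delta^{-11}L(Z\log n+L))=B^2(\frac{\log n}{\delta})^{O(d)}$.

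The clean sample $S$ is independent of the seed. Condition on the seed, and apply Hoeffding's inequality to each of the at most $5\cdot2^W$ functions. With probability at least $1-10\cdot2^We^{-N\delta^2/18}\ge1-\zeta/2$, they all satisfy $|\E_S\psi-\E_P\psi|\le\delta$. Replacing $\eta N$ examples changes an average by at most $\eta(\sup\psi-\inf\psi)$.
\end{proof}

We have $B^2=s^2\delta^{-O(d)}$ in the Gaussian mode and $B^2=s^4\delta^{-O(d)}$ in the general mode. This gives the sample sizes in the two theorems. From now on we assume that all simulations succeed and that~\eqref{eq:gen} holds. Together these events have probability at least $1-\zeta$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

\noindent\textbf{Step 1. A test polynomial for each inactive piece.}
Let $A$ be an inactive piece of the last round. Choose $b_A$ with $\E_A[b_Ap^*]\le0$, breaking ties in a fixed way. Put
\[
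t=\frac{b_Ap^*}{\sqrt{\E_A(p^*)^2}},\qquad\lambda=\frac1{4\beta},\qquad q_A=(1+\lambda t)^2.
\]
By~\eqref{eq:Lambda}, $q_A=q_H$ for a rank-one $H\succeq0$ with $|H|_1\le(1+\Lambda)^2\le B$. Let $t_+$ and $t_-$ be the positive and negative parts of $t$. Since $\E_At\le0$, regularity gives $\E_At_-\ge\frac12\E_A|t|\ge1/(2\beta)$.

Where $f^*=b_A$, we have $t\ge0$ and $\min\{q_A,2\}\ge1+\min\{2\lambda t_+,1\}$. Elsewhere $t_+=0$. Also $\min\{z,1\}\ge z-z^2/4$ for $z\ge0$. So if $\gamma(A\cap\{f^*=b_A\})>0$, then
\[
\E_A\big[\min\{q_A,2\}\,\big|\,f^*=b_A\big]\ge1+\E_A\min\{2\lambda t_+,1\}\ge1+2\lambda\E_At_+-\lambda^2.
\]
Subtracting $\E_Aq_A=1+2\lambda\E_At+\lambda^2$ gives
\begin{equation}\label{eq:gap}
\E_A\big[\min\{q_A,2\}\,\big|\,f^*=b_A\big]-\E_Aq_A\ge2\lambda\E_At_--2\lambda^2\ge\frac1{8\beta^2}=\tau.
\end{equation}

\medskip\noindent\textbf{Step 2. Summing over the pieces.}
Let $\mathcal E$ be the event that $x$ lies in an inactive piece $A$ and $y=b_A$. Define
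\[
\psi(x,y)=\sum_{A\text{ inactive}}\one\{x\in A,\ y=b_A\}\Big(\min\{q_A(x),2\}-\E_Aq_A-\frac\tau2\Big).
\]
The pieces are disjoint and $0\le\E_Aq_A\le2$, so $\psi$ takes values in $[-3,3]$. It is determined by the outcome and by $p^*$. (For an outcome with a piece of Gaussian measure zero, which arises only from failed simulations, omit that piece.) We apply~\eqref{eq:gen} to $\psi$ and to the indicators of $\mathcal E$ and of $\{h(x)=-y\}$.

By~\eqref{eq:gap}, $\E_P\psi\ge\frac\tau2P(\mathcal E)$. On the other hand, each $q_A$ is feasible in~\eqref{eq:sdp}, and $\val(A,b_A)\le\tau/2$ whenever $\mu_{b_A}(A)>0$. Hence $\E_T\psi\le0$. It follows that
\[
P(\mathcal E)\le\frac{12\eta+2\delta}\tau.
\]

\medskip\noindent\textbf{Putting together.}
The majority label errs on mass at most $\mu_{b_A}(A)$ in an inactive piece $A$, and on total mass at most $\delta$ in the active pieces. So $T(h(x)=-y)\le T(\mathcal E)+\delta$. Two applications of~\eqref{eq:gen} give $P(h(x)=-y)\le P(\mathcal E)+2\eta+3\delta$. Adding $\gamma(h=\bot)\le11\delta$, we get
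\[
\err_P(h)\le\frac{14\eta+16\delta}\tau\le\frac{14\eta}\tau+16\sqrt\delta\le\frac{14\eta}\tau+\epsilon.
\]
Since $1/\tau=O(\log^{4d+1}\frac1\epsilon)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $f\in\calC$ with $\err_P(f)\le\opt+\delta$. We apply~\eqref{eq:gen} to the indicators of $\{h(x)=\bot\}$, $\{h(x)=-y\}$ and $\{f(x)\ne y\}$.

\medskip\noindent\textbf{Soundness.}
By Proposition~\ref{prop:cert},
\[
P(h(x)=-y)\le\frac2\tau(\opt+\eta+2\delta)+\eta+2\delta.
\]
If the algorithm accepts, then also $P(h(x)=\bot)\le2\eta+\epsilon/4+\delta$. Adding the two bounds gives
\[
\err_P(h)\le\frac5\tau(\opt+\eta)+\frac\epsilon4+7\sqrt\delta\le\frac5\tau(\opt+\eta)+\epsilon,
\]
where $1/\tau=O(\log^{16d+2}\frac M\epsilon)$.

\medskip\noindent\textbf{Completeness.}
If the marginal is $M$-smooth, then Cauchy--Schwarz and Proposition~\ref{prop:loop} give $P(h(x)=\bot)\le\sqrt{11M\delta}\le\epsilon/8$. Hence $T(h(x)=\bot)\le\epsilon/8+\delta+\eta\le\eta+\epsilon/4$, and the algorithm accepts. \qed

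\end{document}
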